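\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Link-Free Fisher Consistency of Nonlinear Sufficient\\ Dimension Reduction for Large Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the regression operator of structure-preserving nonlinear sufficient dimension reduction becomes link-free as the tensor grows. This operator, introduced by Lin, Li and Xue (2025), targets sums of nonlinear functions of the singular components of a matrix. Its Fisher consistency was known only when the conditional expectations of transformed responses are themselves such sums. We show instead that, for a rotationally invariant predictor, the linearity condition of inverse regression holds asymptotically and uniformly over all square-integrable sums of this kind. Under Lindeberg and thin-shell conditions, and for every almost everywhere continuous link, the operator approaches a finite-rank operator whose range consists of linear combinations of the true sufficient predictors. The limit is that of sliced inverse regression in a Gaussian model, which determines exactly which predictors are recovered. For Gaussian matrices of rank $r$, bounded summands and smooth links, the bias is $O(r^{-1/2})$ whatever the kernels, and this order is attained. We also obtain a version for predictors without symmetry and an error bound for the sample estimator.
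\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) looks for a few functions of a predictor that determine the conditional distribution of a response. Much of its appeal is that these functions can be found without modeling their link to the response (Brillinger, 1982; Li and Duan, 1989; Li, 1991). This property rests on the linearity condition, which holds for elliptical predictors. Following Diaconis and Freedman (1984), Hall and Li (1993) showed that the condition also holds approximately for most directions in high dimensions. Leeb (2013) and Steinberger and Leeb (2018) extended their result.

Nonlinear SDR has been justified in two ways. Wu (2008) and Yeh, Huang and Lee (2009) impose the linearity condition in a kernel feature space. Lee, Li and Chiaromonte (2013) avoid it by using a function class that is dense in $L_2$. Their target is then a $\sigma$-field, which does not distinguish the sufficient predictors from their one-to-one transformations. The convergence rates in that framework were recently sharpened by Choi, Tang and Li (2026).

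For matrix and tensor predictors, Li, Kim and Altman (2010) and Zhong, Xing and Suslick (2015) developed linear reductions that respect the modes. Lin, Li and Xue (2025) made them nonlinear, using a feature map similar to that of Virta and Artemiou (2024). The sufficient predictors in their nonlinear tensor SDR (NTSDR) have the form $\sum_i f(U_i)g(V_i)$, where $U_i$ and $V_i$ are scaled singular vectors. Neither justification above is available here. Sums over singular components are far from dense in $L_2$, and a theorem about most directions says nothing about the special directions $fg$. The Fisher consistency theorem of Lin, Li and Xue (2025, Theorem~1) therefore assumes that $E\{\varphi(Y)\mid X\}$ is such a sum for every $\varphi$ in a universal reproducing kernel Hilbert space (RKHS), and that the regression operator has finite rank. A nonlinear function of a sum is rarely a sum. It has thus remained unknown what NTSDR estimates under the conditional independence model for which it was designed.

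We answer this question for large tensors. Our main result is that projecting a nonlinear function of the sufficient predictors onto the whole tensor feature space gives, asymptotically, a \emph{linear} function of them. Under rotational invariance this holds for every choice of sufficient predictors satisfying a Lindeberg and a thin-shell condition. The constants do not depend on the kernels or the aspect ratio, and no smoothness in the singular vectors is needed. As a result, the regression operator is asymptotically of finite rank, and it estimates the linear span of the true predictors, or an explicit subspace of that span. In the same regime, the assumption on conditional expectations just described fails for every nontrivial link.

The proof uses Stein's method (Stein, 1986) with the pairwise rotations of Kac (1956). Meckes (2008) and Chatterjee and Meckes (2008) applied Stein's method to linear functions of Haar matrices by means of infinitesimal rotations. A normal approximation is not enough for our purpose, because we must control covariances with every member of the feature space, including discontinuous members that are far from Gaussian. We do so by solving the Poisson equation for Kac's walk approximately within the class of additive functions. We also use a variance form of an inequality of Barthe, Cordero-Erausquin, Ledoux and Maurey (2011), and the idea of quasirandomness of groups (Gowers, 2008).

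Section 2 describes the model and the assumptions. Section 3 establishes asymptotic linearity and its sharp rate, and Section 4 derives link-free Fisher consistency. Section 5 treats predictors without symmetry, Section 6 treats the sample estimator, and Section 7 concludes. All proofs are in the Supplementary Material that follows.

\section{Outline of our approach}

Throughout, $|\cdot|$ is the Euclidean norm of a vector or an array, and $\|\cdot\|$ is the $L_2$ norm. The orthogonal projection onto a closed subspace $\cH$ of $L_2$ is written $\Pi_{\cH}$.

\subsection{Nonlinear SDR for tensors}

Let $X=\sum_{i=1}^r\lambda_iu_iv_i^\top$ be the singular value decomposition of a random $p\times q$ matrix, where $r=\min(p,q)$ and $\lambda_1>\cdots>\lambda_r>0$ almost surely. Lin, Li and Xue (2025) choose signs so that the first coordinate of $u_i$ is positive, and put $U_i=\lambda_i^{1/2}u_i$ and $V_i=\lambda_i^{1/2}v_i$. Given kernels $\kappa_U,\kappa_V$ with RKHSs $\cH_U,\cH_V$, their feature is
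\[
F(X)=\sum_{i=1}^r\{\kappa_U(\cdot,U_i)-E\kappa_U(\cdot,U_i)\}\{\kappa_V(\cdot,V_i)-E\kappa_V(\cdot,V_i)\}\in\cH_U\otimes\cH_V .
\]
We assume that each term is square integrable. The model is
\begin{equation}\label{model}
Y\indep X\mid T,\qquad T=(T_1,\ldots,T_d)^\top,
\end{equation}
where $T_j=\langle\beta_j,F(X)-EF(X)\rangle_\otimes$. In the Tucker form the $\beta_j$ are the products $f_kg_l$, and in the CP form they are the products $f_kg_k$. We are interested in the span of $T_1,\ldots,T_d$, so we may standardize $T$.

Let $\cH$ be the closure in $L_2$ of the variables $c+\langle\beta,F(X)\rangle_\otimes$, and let $\cH_Y$ be the RKHS of a kernel $\kappa_Y$ on the response space. Define
\[
\cR:\cH_Y\to L_2,\qquad \cR\varphi=\Pi_{\cH}\varphi(Y)-E\varphi(Y).
\]
The tensor regression operator of Lin, Li and Xue is $R_{FY}=\Sigma_{FF}^\dagger\Sigma_{FY}$, where $\Sigma_{FF}$ is the covariance operator of $F(X)$ and $\Sigma_{FY}\varphi=\cov\{F(X),\varphi(Y)\}$. Whenever $R_{FY}$ is defined, the normal equations give $\cR\varphi=\langle R_{FY}\varphi,F(X)-EF(X)\rangle_\otimes$. Thus $\cR$ is their operator with values regarded as random variables, and it exists without a range condition. Under \eqref{model},
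\[
\Pi_{\cH}\varphi(Y)=\Pi_{\cH}h(T),\qquad h(t)=E\{\varphi(Y)\mid T=t\}.
\]
The problem is to identify $\Pi_{\cH}h(T)$ when $h$ is unknown and nonlinear.

\subsection{Random frames}

The following assumption covers matrices and higher-order tensors together.

\begin{assumption}\label{frames}
The predictor $X$ is a measurable function of $(\omega,W)$, where $W=(W_1,\ldots,W_m)$, and the following conditions hold:
\begin{enumerate}
\item $\omega,W_1,\ldots,W_m$ are independent, and $W_\ell$ is Haar distributed on $SO(p_\ell)$ with $p_\ell\ge r\ge8$;
\item for $i\le r$, the $i$th rank-one component of $X$ is a function of $(\omega,z_i)$, where $z_i$ lists the $i$th columns of $W_1,\ldots,W_m$.
\end{enumerate}
\end{assumption}

The distribution of $\omega$ is unrestricted. Every matrix can be written as $W_1DW_2^\top$ with rotations $W_1,W_2$ and a rectangular diagonal matrix $D$ of signed singular values. If the law of $X$ is invariant under left and right rotations, then multiplying by independent Haar rotations gives Assumption~\ref{frames} with $m=2$ and $\omega=D$. Invariance under left rotations alone gives it with $m=1$ and $\omega=(D,W_2)$. This includes independent $N(0,\Sigma)$ rows with any nonsingular $\Sigma$. Orthogonally decomposable tensors of order $m$ with rotationally invariant laws give examples with $m\ge3$.

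Let $\cA$ be the closure in $L_2$ of all sums
\[
S=\sum_{i=1}^rB_i(\omega,z_i),\qquad EB_i(\omega,z_i)^2<\infty .
\]
Then $\cH\subseteq\cA$ for every pair of kernels. The $B_i$ need only be measurable, which accommodates the discontinuity caused by the sign convention. In Sections 3 and 4, $\cH$ may be any closed space of functions of $X$ satisfying
\begin{equation}\label{sandwich}
\spn(1,T_1,\ldots,T_d)\subseteq\cH\subseteq\cA .
\end{equation}

\subsection{Lindeberg and thin-shell quantities}

Write
\[
T=A_0(\omega)+\sum_{i=1}^rA_i(\omega,z_i)
\]
with square-integrable $\R^d$-valued terms. Let $E_\omega$ denote expectation given $\omega$, and define $\mu_\omega=E_\omega T$, $\Sigma_\omega=\var(T\mid\omega)$, and
\[
\sigma_\omega^2=\sum_{i=1}^rE_\omega|A_i|^2,\qquad
\delta_\omega=\inf_{\tau>0}\Big[\tau+\Big\{\sum_{i=1}^rE_\omega|A_i|^2\,1(|A_i|>\tau)\Big\}^{1/2}\Big].
\]
Our bounds involve the two numbers
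\[
\delta=\big\|(1+\sigma_\omega)\delta_\omega\big\|,\qquad
\eta=\big\|\,|\mu_\omega|+|\Sigma_\omega-I_d|\,\big\| .
\]
The Lindeberg quantity $\delta$ is small when no singular component dominates $T$. The thin-shell quantity $\eta$ is small when the standardized $T$ has nearly the same mean and variance for all $\omega$. Neither involves the link or the space $\cH$.

\section{Asymptotic Linearity of the Tensor Feature}

For a standard Gaussian vector, the projection of $h(T)$ onto all affine functions depends only on $T$, whenever $T$ is a linear function of that vector. The next theorem gives the corresponding statement for the nonlinear class $\cA$.

\begin{theorem}\label{conditional}
Suppose Assumption~\ref{frames} holds and $h:\R^d\to\R$ has continuous first and second derivatives bounded in norm by $M$. Let $b_\omega=E_\omega\nabla h(T)$. Then
\[
\big\|\Pi_{\cA}h(T)-E_\omega h(T)-b_\omega^\top(T-\mu_\omega)\big\|\le CM\delta,
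\]
where $C$ depends only on $m$.
\end{theorem}

Thus, for any distribution of the singular values, the projection is close to an affine function of $T$ with coefficients depending on $\omega$. When $\eta$ is small, the coefficients are nearly constant. From now on, $G$ denotes an $N(0,I_d)$ vector.

\begin{theorem}\label{linear}
Suppose Assumption~\ref{frames} and \eqref{sandwich} hold, and $h$ has continuous derivatives of orders one to three bounded in norm by $M$. Then
\[
\big\|\Pi_{\cH}h(T)-Eh(G)-E\{h(G)G\}^\top T\big\|\le CM(\delta+\eta),
\]
where $C$ depends only on $m$ and $d$.
\end{theorem}

The following proposition evaluates the bound for Gaussian matrices. Norms of functions of $(u,v)$ refer to the uniform distribution on $S^{p-1}\times S^{q-1}$.

\begin{proposition}\label{gauss}
Let $X$ have independent $N(0,1/p)$ entries, with $p\ge q=r\ge8$. Let
$T=c+r^{-1/2}\sum_ia_i(\lambda_i,u_i,v_i)$, where $a_i(\lambda,-u,-v)=a_i(\lambda,u,v)$, and suppose that $ET=0$ and $\var(T)=I_d$. Suppose that, for some $s\in(2,\infty]$ and all $i,\lambda,\lambda'$,
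\[
\|a_i(\lambda,\cdot)\|_{L_s}\le K,\qquad
\|a_i(\lambda,\cdot)-a_i(\lambda',\cdot)\|_{L_2}\le K|\lambda-\lambda'| .
\]
Then $\delta+\eta\le Cr^{1/s-1/2}$, where $C$ depends only on $K$ and $d$.
\end{proposition}

For bounded summands the error in Theorem~\ref{linear} is therefore $O(r^{-1/2})$. This order cannot be improved, even for one predictor of product form and a binary response.

\begin{theorem}\label{sharp}
Let $X$ be as in Proposition~\ref{gauss}. Let $f$ and $g$ be odd functions on $S^{p-1}$ and $S^{q-1}$, bounded by $K$, with $Ef^2=Eg^2=1$ and $\var(f^2),\var(g^2)\ge1/K$. Put
\[
T=r^{-1/2}\sum_if(u_i)g(v_i),\qquad S=r^{-1/2}\sum_i\{f(u_i)^2-1\}\{g(v_i)^2-1\},
\]
and let $Y\in\{0,1\}$ satisfy $P(Y=1\mid X)=(2+\sin T+\cos T)/4$. If \eqref{sandwich} holds and $S\in\cH$, then, for $r\ge r_0$,
\[
cr^{-1/2}\le\inf_{a,b\in\R}\|\Pi_{\cH}Y-a-bT\|\le Cr^{-1/2},
\]
where $c,C,r_0>0$ depend only on $K$.
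\end{theorem}

For example, let $f$ and $g$ be normalized multiples of $\sin(\sqrt p\,e_2^\top u)$ and $\sin(\sqrt q\,e_2^\top v)$, where $e_2$ is the second coordinate vector. With Gaussian kernels, the space $\cH$ of Section 2.1 contains both $T$ and $S$. Indeed, a Gaussian RKHS is dense in $L_4$ of any probability measure, and $f$, $g$, $f^2-1$ and $g^2-1$ have mean zero under the sign convention, so the centering in $F(X)$ does not change them. Hence exact recovery of the span fails in general at finite $r$.

\section{Link-Free Fisher Consistency}

We now remove the smoothness of the link. The dimensions, the kernels $\kappa_U,\kappa_V$, and the sufficient predictors may all vary along the following sequence.

\begin{assumption}\label{sequence}
A sequence of models satisfies Assumption~\ref{frames}, \eqref{model} and \eqref{sandwich}, with $m$ and $d$ fixed, and:
\begin{enumerate}
\item $\delta+\eta\to0$;
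\item $Y$ takes values in a separable metric space, on which $\kappa_Y$ is a fixed bounded continuous kernel;
\item the law $\mathcal L_t$ of $Y$ given $T=t$ is the same in all models, and is weakly continuous at Lebesgue-almost every $t$.
\end{enumerate}
\end{assumption}

The third condition allows thresholds, heteroscedasticity, and discrete or multivariate responses. Let $Y_0$ have conditional law $\mathcal L_G$ given $G$, and define
\[
\cR_0\varphi=E\{\varphi(Y_0)G\}^\top T,\qquad \Lambda=\var\{E(G\mid Y_0)\}.
\]
Here $\Lambda$ is the candidate matrix of sliced inverse regression for the $d$-dimensional Gaussian model with the same link.

\begin{theorem}\label{fisher}
Under Assumption~\ref{sequence}, $\|\cR-\cR_0\|_{\mathrm{HS}}\to0$ in the Hilbert--Schmidt norm. If, in addition, $\cH_Y+\R$ is dense in $L_2(P_{Y_0})$, then the following statements hold.
\begin{enumerate}
\item Let $d_0=\mathrm{rank}(\Lambda)$. The largest principal angle between the span of the $d_0$ leading left singular functions of $\cR$ and the space $\{c^\top T:c\in\ran(\Lambda)\}$ tends to zero. The sum of squares of the other singular values tends to zero.
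\item Unless $Y_0$ is independent of $G$, there is a $\varphi\in\cH_Y$ such that $E\{\varphi(Y)\mid X\}\notin\cH$ in all but finitely many models.
\end{enumerate}
\end{theorem}

When $\Lambda$ is nonsingular, the operator recovers the structural dimension and the linear span of $T_1,\ldots,T_d$. Part 2 shows that it does so although the hypothesis of the earlier Fisher consistency theorem is false. When $\Lambda$ is singular, some predictors are lost, and no choice of kernels restores them. For instance, if $d=1$ and $Y=T^2+\text{independent noise}$, then $\|\cR\|_{\mathrm{HS}}\to0$.

The summands, which carry the interpretation in terms of modes, are recovered as well. For a function $B$ of $z_i$, let $B^\sharp$ be what remains after removing its projection onto constants and quadratic forms in a single column. Lemma~\ref{variance} below gives
\[
\sum_{i=1}^r\big\|(B_i-c^\top A_i)^\sharp\big\|^2\le\frac32\,\var\Big(\sum_{i=1}^rB_i-c^\top T\Big).
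\]
Some such exclusion is necessary, because $\sum_iu_i^\top Hu_i=\tr(H)$ for every matrix $H$ when $r=p$. These quadratic forms are the frame functions of Gleason (1957).

\section{Predictors without Symmetry}

Without invariance, we obtain a statement for most orientations of the sufficient predictors, in the spirit of Hall and Li (1993). Only the modes are rotated, so the tensor structure is kept.

Let $P^*$ be a distribution of $(\omega,W)$ with the same law of $\omega$ as before, under which $W$ has a conditional density $\zeta(\omega,W)$ with respect to Haar measure. For rotations $O=(O_1,\ldots,O_m)$, put $T_O=T(\omega,O_1W_1,\ldots,O_mW_m)$. For matrices with $m=2$, this is $T$ computed from $O_1XO_2^\top$. Let $\|\cdot\|_*$ be the norm of $L_2(P^*)$, and let $\Pi^*_{\cA}$ be the projection onto $\cA$ in that space. The quantities $\delta$ and $\eta$ are still computed under Haar measure.

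\begin{theorem}\label{tilt}
Suppose the conditions of Theorem~\ref{linear} hold under Haar measure, $p_1=\cdots=p_m=r$, and $1/K\le\zeta\le K$. If $O$ is Haar distributed, then
\[
E_O\big\|\Pi^*_{\cA}h(T_O)-Eh(G)-E\{h(G)G\}^\top T_O\big\|_*^2\le CK^2M^2(\delta+\eta)^2,
\]
where $C$ depends only on $m$ and $d$.
\end{theorem}

The error can only decrease when $\cA$ is replaced by a closed subspace containing $1$ and the coordinates of $T_O$. The density needs no symmetry or smoothness, and $K=o(r^{1/2})$ is allowed when $\delta+\eta=O(r^{-1/2})$. For $m=1$ the condition $p_1=r$ is no restriction, since we may add zero summands to $T$ and enlarge $\cA$.

\section{Asymptotic Theory for the Sample Estimator}

Given $n$ independent copies of $(X,Y)$, Lin, Li and Xue estimate $R_{FY}$ by $\hat R_{FY}=(\hat\Sigma_{FF}+\epsilon_nI)^{-1}\hat\Sigma_{FY}$, where the hats denote empirical covariances. Put $\hat\cR\varphi=\langle\hat R_{FY}\varphi,F(X)-EF(X)\rangle_\otimes$ for a new observation $X$.

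\begin{theorem}\label{sample}
In the setting of Section 2.1, suppose that $\|F(X)-EF(X)\|_\otimes\le K_F$ almost surely, $\sum_j\|\beta_j\|_\otimes^2\le K_\beta^2$, and $\kappa_Y(y,y)\le K_Y^2$. Then
\[
\big(E\|\hat\cR-\cR_0\|_{\mathrm{HS}}^2\big)^{1/2}\le2\|\cR-\cR_0\|_{\mathrm{HS}}+K_Y\big(K_\beta\epsilon_n^{1/2}+2K_F^2\epsilon_n^{-1}n^{-1/2}\big).
\]
\end{theorem}

Under Assumption~\ref{sequence}, the right-hand side tends to zero for a suitable $\epsilon_n$ whenever $n/(K_FK_\beta)^4\to\infty$. Part 1 of Theorem~\ref{fisher} then holds for $\hat\cR$ in probability. For uniformly bounded kernels, $K_F=O(r)$.

\section{Conclusion}

A large tensor has many singular components, and summing over them makes the linearity condition hold approximately in the nonlinear feature space. The tensor regression operator is consequently link-free in the limit, with a bias of sharp order $r^{-1/2}$ for smooth links and bounded summands. It also inherits the blindness of sliced inverse regression to symmetric links.

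Our results require invariance in at least one mode, or a bounded density ratio to such a law. They do not cover general anisotropic predictors, sufficient predictors dominated by a few singular components, or non-orthogonal CP decompositions of $X$. The convergence is in $L_2$ and not in the RKHS norm, and we do not claim that the dependence on $n$ in Theorem~\ref{sample} is optimal.

\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplementary Material}

In Sections S.1 and S.2 we fix $\omega$ and omit it from the notation. Let $\cA_0$ be the space of sums $\sum_{i\le r}B_i(z_i)$ with square-integrable terms.

\section{Two variance inequalities}

Let $\mathbb S=\prod_\ell S^{p_\ell-1}$, with the uniform distribution. Then $L_2(\mathbb S)=\bigoplus_kH_k$, where $k=(k_1,\ldots,k_m)$ and $H_k$ is the tensor product of the spaces of spherical harmonics of degrees $k_\ell$. Let $\gamma_{j,p}$ be the Gegenbauer polynomial of degree $j$ for $S^{p-1}$, normalized by $\gamma_{j,p}(1)=1$. For $\xi\in\mathbb S$, write $W\xi=(W_\ell\xi_\ell)_{\ell\le m}$. The Funk--Hecke formula states that
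\begin{equation}\label{FH}
E\{\psi(W\xi)\psi'(W\xi')\}=\langle\psi,\psi'\rangle\prod_\ell\gamma_{k_\ell,p_\ell}(\xi_\ell^\top\xi'_\ell),
\qquad\psi\in H_k,\ \psi'\in L_2(\mathbb S).
\end{equation}
In particular, variables built linearly from different spaces $H_k$ are orthogonal. Define
\[
\theta_k=\prod_\ell\gamma_{k_\ell,p_\ell}(0),\qquad
\rho_k=\prod_\ell\frac1{2\pi}\int_0^{2\pi}\gamma_{k_\ell,p_\ell}(\cos t)\,dt .
\]
Factors of odd degree vanish. For even degree, the classical formulas (Szeg\H o, 1975, Chapter~IV) give
\[
\gamma_{2j,p}(0)=(-1)^j\prod_{i=0}^{j-1}\frac{2i+1}{p-1+2i},\qquad
\frac1{2\pi}\int_0^{2\pi}\gamma_{2j,p}(\cos t)\,dt=\prod_{i=0}^{j-1}\frac{(2i+1)(p-2+2i)}{(2i+2)(p-1+2i)} .
\]
Call $k$ \emph{quadratic} if one entry is $2$ and the others are $0$. Call it \emph{regular} if it is neither zero nor quadratic. The formulas imply
\begin{equation}\label{bounds}
|\theta_k|\le\frac1{r-1}\quad(k\ne0),\qquad
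|\theta_k|\le\frac3{r^2-1}\ \text{ and }\ 0\le\rho_k\le\frac38\quad(k\text{ regular}).
\end{equation}
The function $B^\sharp$ of Section 4 is the sum of the regular components of $B$.

\begin{lemma}\label{variance}
If $S=\sum_iB_i(z_i)\in\cA_0$, then $\frac23\sum_i\|B_i^\sharp\|^2\le\var(S)\le2\sum_i\var(B_i)$.
\end{lemma}

\begin{proof}
Let $B_{ik}$ be the component of $B_i$ in $H_k$. By \eqref{FH},
\begin{equation}\label{varformula}
\var(S)=\sum_{k\ne0}\Big\{\sum_i\|B_{ik}\|^2+\theta_k\sum_{i\ne j}\langle B_{ik},B_{jk}\rangle\Big\}.
\end{equation}
The sum over $i\ne j$ is at most $(r-1)\sum_i\|B_{ik}\|^2$ in absolute value. Now use \eqref{bounds} and $3/(r+1)\le1/3$.
\end{proof}

The next lemma is a variance form of Theorem 6 and Proposition 11 of Barthe et al.\ (2011). We give a direct proof, whose argument is used again in Section S.6. ``The columns in $I$'' means all columns of $W_1,\ldots,W_m$ whose index lies in $I$.

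\begin{lemma}\label{pairs}
For $i<j\le N$, let $\Phi_{ij}$ be a square-integrable function of the columns in $\{i,j\}$. Then $\var(\sum_{i<j}\Phi_{ij})\le2N\sum_{i<j}\var(\Phi_{ij})$.
\end{lemma}

\begin{proof}
Let $\partial_{\ell,ab}$ be the derivative along the rotation of columns $a$ and $b$ of $W_\ell$. The Casimir operator $\cC=-\sum_\ell\sum_{a<b}\partial_{\ell,ab}^2$ has the constants as its kernel. Its eigenspaces are finite dimensional, span $L_2$, and are invariant under right translations. Let $\cC_I\ge0$ be the same sum restricted to pairs $\{a,b\}$ that meet $I$.

The conditional expectation $P_I$ given the columns in $I$ averages over right translations by the subgroup $\mathbb K_I$ that fixes these columns. The operator $\cC-\cC_I$ is the Casimir operator of $\mathbb K_I$. It commutes with $P_I$ and vanishes on the range of $P_I$. Hence, on an eigenspace of $\cC$ with eigenvalue $\nu>0$, we have $\nu P_I\le\cC_I$.

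Each pair $\{a,b\}$ meets at most $2N$ of the two-element sets $I\subseteq\{1,\ldots,N\}$. Summing over these sets gives $\sum_IP_I\le2N$ on centered functions. We may assume that the $\Phi_I$ are centered. With $\Phi=\sum_I\Phi_I$,
\[
\|\Phi\|^2=\sum_I\langle\Phi_I,P_I\Phi\rangle\le\Big(\sum_I\|\Phi_I\|^2\Big)^{1/2}(2N)^{1/2}\|\Phi\|.\qedhere
\]
\end{proof}

Both upper bounds extend to vector-valued functions by summing over coordinates.

\section{A uniform Stein identity}

Let $Q_{ij}$, for $i<j$, average over independent uniform rotations of columns $i$ and $j$ within their plane, in every frame with $p_\ell\ge j$. This is an orthogonal projection, and we put $Q_{ji}=Q_{ij}$. For $r\le N\le\max_\ell p_\ell$, define
\[
L_N=\frac1N\sum_{i<j\le N}(I-Q_{ij}),\qquad
\cE_N(\Psi)=\langle\Psi,L_N\Psi\rangle=\frac1N\sum_{i<j\le N}\|(I-Q_{ij})\Psi\|^2 .
\]
The key step is that every centered member of $\cA_0$ is nearly a sum of images of members of $\cA_0$ under these operators.

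\begin{lemma}\label{poisson}
Every $S\in\cA_0$ with $ES=0$ can be written as
\[
S=L_r\Psi_0+\sum_{\ell=1}^mL_{p_\ell}\Psi_\ell+S',\qquad\Psi_0,\ldots,\Psi_m\in\cA_0,
\]
where $\cE_r(\Psi_0)$, each $\cE_{p_\ell}(\Psi_\ell)$, and $r\|S'\|^2$ are at most $C\|S\|^2$ for a universal constant $C$.
\end{lemma}

\begin{proof}
Write $S=\sum_{k\ne0}S_k$, where $S_k=\sum_iB_{ik}(z_i)$.

\medskip\noindent\emph{Step 1: quadratic components.}
Suppose $k$ is quadratic in mode $\ell$. Put $p=p_\ell$, and let $x_1,\ldots,x_p$ be the columns of $W_\ell$. Write $B_i=B_{ik}$ for $i\le r$ and $B_i=0$ for $i>r$. Each $B_i$ is a traceless quadratic form. Hence $\sum_{j\le p}B_i(x_j)=0$ and $Q_{ij}B_i(x_i)=\{B_i(x_i)+B_i(x_j)\}/2$. It follows that
\[
L_pS_k=\frac1{2p}\sum_{i,j\le p}\{B_i(x_i)-B_i(x_j)\}=\frac12S_k .
\]
Take $\Psi_\ell=2S_k$. Then $\cE_p(\Psi_\ell)=2\|S_k\|^2\le2\|S\|^2$.

\medskip\noindent\emph{Step 2: the non-additive part of a rotation.}
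Fix a regular $k$, and write $\theta=\theta_k$ and $\rho=\rho_k$. For $\psi\in H_k$ and distinct $i,j\le r$, let $\bar\psi_{ij}=Q_{ij}\psi(z_i)=Q_{ij}\psi(z_j)$. This is the average of $\psi(W\xi)$ over independent $\xi_\ell$ that are uniform on the unit circle of the $(i,j)$ coordinate plane. By \eqref{FH}, $E(\bar\psi_{ij}\mid z_i)=\rho\psi(z_i)$. Define
\[
J_{ij}\psi=\bar\psi_{ij}-\rho\psi(z_i)-\rho\psi(z_j).
\]
By \eqref{FH} again, $E(\bar\psi_{ij}\bar\psi'_{il})=\chi\langle\psi,\psi'\rangle$ for distinct $i,j,l$ and some number $\chi$. Expanding the products gives $E(J_{ij}\psi\,J_{i'j'}\psi')=c_t\langle\psi,\psi'\rangle$, where $t$ is the number of indices shared by the two pairs and
\[
c_2=\rho-2\rho^2+2\rho^2\theta,\qquad c_1=\chi-\rho^2+(3\rho^2-2\rho)\theta,\qquad c_0=(1-2\rho)^2\theta .
\]
For $\|\psi\|=1$ we have $\chi-\rho^2=E\,\cov(\bar\psi_{ij},\bar\psi_{il}\mid z_i)$. Given $z_i$, these two variables are functions of $z_j$ and $z_l$, respectively, which are distinct columns of Haar frames of dimensions $p_\ell-1$. By \eqref{FH} and the first bound of \eqref{bounds} in those dimensions, their conditional correlation is at most $1/(r-2)$ in absolute value. Thus $|\chi-\rho^2|\le1/(r-2)$, and
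\[
|c_2|+2(r-2)|c_1|+\binom{r-2}2|c_0|\le3+\binom r2|\theta|\le5 .
\]
The left side is the absolute row sum of the symmetric matrix of coefficients $c_t$, indexed by pairs. Therefore, for any $\psi_1,\ldots,\psi_r\in H_k$,
\begin{equation}\label{remainder}
\Big\|\frac1r\sum_{i<j}J_{ij}(\psi_i+\psi_j)\Big\|^2\le\frac5{r^2}\sum_{i<j}\|\psi_i+\psi_j\|^2\le\frac{10}r\sum_i\|\psi_i\|^2 .
\end{equation}

\medskip\noindent\emph{Step 3: inverting the additive part.}
For $\Psi^{(k)}=\sum_i\psi_i(z_i)$, the definition of $J_{ij}$ gives
\[
L_r\Psi^{(k)}=\sum_i(\mathcal D\psi)_i(z_i)-\frac1r\sum_{i<j}J_{ij}(\psi_i+\psi_j),
\qquad(\mathcal D\psi)_i=\frac{(r-1)(1-\rho)\psi_i-\rho\sum_{j\ne i}\psi_j}r .
\]
The symmetric $r\times r$ matrix $\mathcal D$ has smallest eigenvalue $(r-1)(1-2\rho)/r\ge1/5$. We can therefore solve $(\mathcal D\psi)_i=B_{ik}$, and Lemma~\ref{variance} gives
\[
\sum_i\|\psi_i\|^2\le25\sum_i\|B_{ik}\|^2\le38\|S_k\|^2 .
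\]
By \eqref{remainder}, $\|S_k-L_r\Psi^{(k)}\|^2\le380\|S_k\|^2/r$. Also,
\[
\cE_r(\Psi^{(k)})\le\frac1r\sum_{i<j}\|\psi_i(z_i)+\psi_j(z_j)\|^2\le76\|S_k\|^2 .
\]
Let $\Psi_0$ be the sum of $\Psi^{(k)}$ over all regular $k$. By \eqref{FH}, the contributions of different $k$ are orthogonal, so the series converges and the bounds add.
\end{proof}

\begin{proposition}\label{stein}
Let $h$ be as in Theorem~\ref{conditional}, and let $b=E\nabla h(T)$. Write $\sigma=\sigma_\omega$ and $\delta_0=\delta_\omega$. For every $S\in\cA_0$,
\[
|\cov\{S,h(T)-b^\top T\}|\le CM(1+\sigma)\delta_0\,\sd(S),
\]
where $C$ depends only on $m$.
\end{proposition}

\begin{proof}
Put $\phi=h(T)-b^\top T$ and assume $ES=0$. By Lemma~\ref{variance}, $E|T-ET|^2\le2\sigma^2$.

Suppose first that $|A_i|\le\tau$ for $1\le i\le r$, and put $A_i=0$ for $i>r$. Fix $\Psi\in\cA_0$ and $N$. Write $\Delta_{ij}=(I-Q_{ij})\Psi$ and $A_{ij}=A_i+A_j$. Both are functions of the columns in $\{i,j\}$. Since $T-A_{ij}$ is unchanged by the rotations defining $Q_{ij}$, every function of it is orthogonal to $\Delta_{ij}$. Thus
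\[
E(\Delta_{ij}\phi)=E\big[\Delta_{ij}\{h(T)-h(T-A_{ij})-b^\top A_{ij}\}\big].
\]
Let $\Gamma=N^{-1}\sum_{i<j\le N}\Delta_{ij}A_{ij}$. Taylor's formula gives
\begin{equation}\label{taylor}
|E(\phi L_N\Psi)|\le\big|E[\Gamma^\top\{\nabla h(T)-b\}]\big|+\frac M{2N}\sum_{i<j\le N}E\big(|\Delta_{ij}||A_{ij}|^2\big).
\end{equation}
Lemma~\ref{pairs} yields $E|\Gamma-E\Gamma|^2\le8\tau^2\cE_N(\Psi)$. The vector $\nabla h(T)-b$ is centered, with second moment at most $2M^2\sigma^2$. Moreover, $N^{-1}\sum_{i<j}E|A_{ij}|^4\le8\tau^2\sigma^2$. Applying the Cauchy--Schwarz inequality to both terms of \eqref{taylor}, we obtain
\[
|E(\phi L_N\Psi)|\le6M\tau\sigma\,\cE_N(\Psi)^{1/2}.
\]
Apply this to the $m+1$ main terms in Lemma~\ref{poisson}. The remainder $S'$ is centered, and $\sd(\phi)\le2\sqrt2M\sigma\le2\sqrt2Mr^{1/2}\tau$. Hence
\begin{equation}\label{bounded}
|E(S\phi)|\le CM(1+\sigma)\tau\|S\|.
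\end{equation}

In general, fix $\tau>0$ and let $e^2=\sum_iE|A_i|^21(|A_i|>\tau)$. Let $T'$ be $\sum_iA_i1(|A_i|\le\tau)$, shifted so that $ET'=ET$, and define $b'$ and $\phi'$ from $T'$. Lemma~\ref{variance} gives $E|T-T'|^2\le2e^2$, and so $|b-b'|\le\sqrt2Me$. From
\[
\phi-\phi'=h(T)-h(T')-b'^\top(T-T')-(b-b')^\top T
\]
we get $\sd(\phi-\phi')\le3M(1+\sigma)e$. Apply \eqref{bounded} to $\phi'$ and take the infimum over $\tau$.
\end{proof}

\section{Proofs of Theorems \ref{conditional} and \ref{linear}}

\begin{proof}[Proof of Theorem~\ref{conditional}]
The variable $\tilde h=E_\omega h(T)+b_\omega^\top(T-\mu_\omega)$ belongs to $\cA$, and $E_\omega\{h(T)-\tilde h\}=0$. For $S=\sum_iB_i(\omega,z_i)$, apply Proposition~\ref{stein} given $\omega$ and then the Cauchy--Schwarz inequality. This gives
\[
|E[S\{h(T)-\tilde h\}]|\le CM\,E\{(1+\sigma_\omega)\delta_\omega(E_\omega S^2)^{1/2}\}\le CM\delta\|S\|.
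\]
Such sums are dense in $\cA$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{linear}]
Put $\varepsilon_\omega=(1+\sigma_\omega)\delta_\omega+|\mu_\omega|+|\Sigma_\omega-I_d|$. We claim that, if $\psi$ has continuous first and second derivatives bounded by $M$, then
\begin{equation}\label{normal}
|E_\omega\psi(T)-E\psi(G)|\le CM\varepsilon_\omega .
\end{equation}
If $\varepsilon_\omega>1$, this follows from the Lipschitz property of $\psi$ and $E_\omega|T|^2\le C\varepsilon_\omega^2$. Suppose $\varepsilon_\omega\le1$. The Stein equation
\[
\tr\{\nabla^2f(t)\}-t^\top\nabla f(t)=\psi(t)-E\psi(G)
\]
has a solution whose second and third derivatives are continuous and bounded by $CM$ (Chatterjee and Meckes, 2008). Let $T^\circ=T-\mu_\omega$. Apply Proposition~\ref{stein} with $S=T_j^\circ$ and the function $\partial_jf(\cdot-\mu_\omega)$, and sum over $j$. We obtain
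\[
\big|E_\omega\{T^{\circ\top}\nabla f(T^\circ)\}-\tr\{\Sigma_\omega E_\omega\nabla^2f(T^\circ)\}\big|\le CM\varepsilon_\omega .
\]
Replacing $\Sigma_\omega$ by $I_d$, and then $\psi(T^\circ)$ by $\psi(T)$, costs at most $CM\varepsilon_\omega$. This proves \eqref{normal}.

Let $b=E\nabla h(G)=E\{h(G)G\}$. Applying \eqref{normal} to $h$ and its partial derivatives shows that
\[
E_\omega\{\tilde h-Eh(G)-b^\top T\}^2\le CM^2\varepsilon_\omega^2
\]
when $\varepsilon_\omega\le1$. When $\varepsilon_\omega>1$, the same bound follows from \eqref{normal} for $h$, together with $|b|,|b_\omega|\le M$ and $E_\omega|T|^2\le C\varepsilon_\omega^2$. Combined with Theorem~\ref{conditional}, this proves the bound with $\cA$ in place of $\cH$. By \eqref{sandwich}, $\Pi_{\cH}\Pi_{\cA}=\Pi_{\cH}$, and $\Pi_{\cH}$ fixes affine functions of $T$. Applying $\Pi_{\cH}$ completes the proof.
\end{proof}

\section{Proofs of Proposition \ref{gauss} and Theorem \ref{sharp}}

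\begin{proof}[Proof of Proposition~\ref{gauss}]
Take $m=2$ and $A_i=r^{-1/2}a_i$. Then $\sigma_\omega\le K$. For $\tau=Kr^{1/s-1/2}$ and finite $s$,
\[
\sum_iE_\omega|A_i|^21(|A_i|>\tau)\le\tau^{2-s}K^sr^{1-s/2}=\tau^2,
\]
and the sum is zero if $s=\infty$. Hence $\delta\le2(1+K)\tau$.

The law of two columns of a Haar frame is unchanged by changing their signs. So $\mu_\omega$ and $\Sigma_\omega$ depend only on $\lambda=(\lambda_1,\ldots,\lambda_r)$. The map $\lambda\mapsto\mu_\omega$ is $K$-Lipschitz. By Lemma~\ref{variance}, $T-\mu_\omega$, as an element of $L_2$ of the frames, has norm at most $\sqrt2K$ and is $\sqrt2Kr^{-1/2}$-Lipschitz in $\lambda$. Therefore $\lambda\mapsto\Sigma_\omega$ is $4K^2$-Lipschitz.

The ordered singular values are $1$-Lipschitz in $X$ for the Euclidean norms (Mirsky, 1960). The Gaussian Poincar\'e inequality now gives $E|\mu_\omega|^2+E|\Sigma_\omega-E\Sigma_\omega|^2\le C/p$. Since $E\Sigma_\omega=I_d-E(\mu_\omega\mu_\omega^\top)$, we have $\eta\le Cp^{-1/2}$.
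\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Put $a_i=f(u_i)g(v_i)$. Multiplying the rank-one components of $X$ by independent random signs preserves its law. This multiplies the $a_i$ by the same signs and leaves $S$ unchanged. Thus $ET=0$ and $\var(T)=1$, and the upper bound follows from Proposition~\ref{gauss} and Theorem~\ref{linear}.

For the lower bound, let $r\ge K^4$. We have $ES=0$, and averaging over the signs gives
\[
E(ST)=E(S\sin T)=0,\qquad E(S\cos T)=E(Se^{-\Xi}),\qquad \Xi=-\sum_i\log\cos(r^{-1/2}a_i).
\]
The summands of $\Xi$ lie in $[0,K^4/r]$, and $\Xi=(2r)^{-1}\sum_ia_i^2+O(1/r)$ uniformly. Apply Proposition~\ref{stein} with $\Xi$ in place of $T$, and with a smooth function that has bounded derivatives and equals $e^{-t}$ for $t\ge0$. This yields
\[
E(Se^{-\Xi})=-E(e^{-\Xi})\cov(S,\Xi)+O(\|S\|/r).
\]
The difference $f^2g^2-(f^2-1)(g^2-1)$ is a function of $u$ plus a function of $v$. By \eqref{FH}, its sum over $i$ is orthogonal to $S$. Hence $\cov(S,\Xi)=\|S\|^2/(2r^{1/2})+O(\|S\|/r)$.

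All components of $(f^2-1)(g^2-1)$ are regular, so Lemma~\ref{variance} gives $\|S\|^2\ge2/(3K^2)$. Also $E(e^{-\Xi})\ge e^{-K^4}$. Since $S$ lies in $\cH$ and is orthogonal to $1$ and $T$,
\[
\|\Pi_{\cH}Y-a-bT\|\ge\frac{|E(SY)|}{\|S\|}=\frac{|E(Se^{-\Xi})|}{4\|S\|}\ge c'r^{-1/2}-C'r^{-1}
\]
for all $a,b$, with $c',C'>0$ depending only on $K$.
\end{proof}

\section{Proof of Theorem \ref{fisher}}

By \eqref{normal}, $T$ converges in distribution to $G$. Hence $E\psi(T)\to E\psi(G)$ for every bounded measurable $\psi$ that is continuous almost everywhere. Also $E(TT^\top)\to I_d$, because $\eta\to0$.

Each $\varphi\in\cH_Y$ is bounded and continuous, so $h(t)=\int\varphi\,d\mathcal L_t$ is bounded and continuous almost everywhere. Given $e>0$, choose a smooth compactly supported $h'$ with $\|h(G)-h'(G)\|\le e$. Then $\limsup\|h(T)-h'(T)\|\le e$ and $|E[\{h(G)-h'(G)\}G]|\le e$. Theorem~\ref{linear}, applied to $h'$, gives $\limsup\|(\cR-\cR_0)\varphi\|\le2e$. Thus $\|(\cR-\cR_0)\varphi\|\to0$.

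Let $(\varphi_j)$ be an orthonormal basis of the separable space $\cH_Y$. The functions
\[
k_J(y)=\sum_{j>J}\varphi_j(y)^2=\kappa_Y(y,y)-\sum_{j\le J}\varphi_j(y)^2
\]
are bounded and continuous, and decrease to zero. We have $\sum_{j>J}\|\cR\varphi_j\|^2\le Ek_J(Y)\to Ek_J(Y_0)$ and $\limsup\sum_{j>J}\|\cR_0\varphi_j\|^2\le Ek_J(Y_0)$. Letting $J\to\infty$ proves the Hilbert--Schmidt convergence.

Under the denseness condition, a vector $c$ is orthogonal to every $E\{\varphi(Y_0)G\}$ if and only if $c^\top E(G\mid Y_0)=0$, that is, $\Lambda c=0$. So $\cR_0$ is the composition of a fixed map onto $\ran(\Lambda)$ with the asymptotic isometry $c\mapsto c^\top T$. It eventually has rank $d_0$, with nonzero singular values bounded away from zero. Part 1 now follows from the perturbation bounds for singular subspaces and singular values (Wedin, 1972; Mirsky, 1960).

For part 2, denseness provides a $\varphi$ for which $h(G)$ is not almost surely constant. Suppose $h(T)\in\cH$ along a subsequence. Then $\|h(T)-Eh(T)-b^\top T\|\to0$ along it, where $b=E\{h(G)G\}$. By convergence in distribution, $h(G)=Eh(G)+b^\top G$ almost surely. Since $h$ is bounded, $b=0$, which is a contradiction.\qed

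\section{Proof of Theorem \ref{tilt}}

Expectations and norms without a star refer to Haar measure. Let $\phi=h(T)-Eh(G)-E\{h(G)G\}^\top T$ and $\phi_O=\phi(\omega,OW)$. Since $\|S\|\le K^{1/2}\|S\|_*$, the quantity to be bounded satisfies
\begin{equation}\label{change}
\|\Pi^*_{\cA}\phi_O\|_*^2=\sup_{S\in\cA}\frac{\{E(\zeta S\phi_O)\}^2}{\|S\|_*^2}\le K\|\Pi_{\cA}(\zeta\phi_O)\|^2 .
\end{equation}
Put $\psi=\phi-E_\omega\phi$. We have $E_\omega\zeta^2\le K$, and hence $\|\zeta E_\omega\phi\|^2\le K\|E_\omega\phi\|^2\le K\|\Pi_{\cA}\phi\|^2$. It remains to treat $\zeta\psi_O$.

The projection $\Pi_{\cA}$ acts for each fixed $\omega$ as the projection $\Pi_0$ onto the closure of $\cA_0$. We fix $\omega$ and prove that
\begin{equation}\label{mixing}
E_O\|\Pi_0(\zeta\psi_O)\|^2\le CK\big(\|\Pi_0\psi\|^2+r^{-1}\|\psi\|^2\big).
\end{equation}

\medskip\noindent\emph{Step 1: reduction to single columns.}
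Write $P_i=P_{\{i\}}$ and $\mathbb K_i=\mathbb K_{\{i\}}\cong SO(r-1)^m$. Every $S\in\cA_0$ has a representation with $\sum_i\|B_i\|^2\le\frac32\|S\|^2$. To see this, put the constant in $B_1$ and use Lemma~\ref{variance} for the regular components. For a quadratic $k$, subtract $r^{-1}\sum_jB_{jk}$ from every $B_{ik}$. This does not change $S$, because $p_\ell=r$, and it makes the corresponding term of \eqref{varformula} equal to $\{r/(r-1)\}\sum_i\|B_{ik}\|^2$. By duality, this representation and the upper bound in Lemma~\ref{variance} give
\begin{equation}\label{dual}
\|\Pi_0(\zeta\psi_O)\|^2\le\frac32\sum_i\|P_i(\zeta\psi_O)\|^2,\qquad\sum_i\|P_i\psi\|^2\le2\|\Pi_0\psi\|^2 .
\end{equation}

\medskip\noindent\emph{Step 2: averaging over orientations.}
For $x\in\mathbb K_i$, let $c_\psi(x)=E\{\psi(W)\psi(Wx)\}$, and define $c_\zeta$ likewise. Since $W$ and $OW$ are independent and Haar distributed,
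\[
E_O\|P_i(\zeta\psi_O)\|^2=\int_{\mathbb K_i}c_\zeta(x)c_\psi(x)\,dx .
\]
Let $\psi_\pi$ be the component of $\psi$ of type $\pi$ under right translations by $\mathbb K_i$, where $\pi$ runs over the irreducible complex representations. Then $c_\psi(x)=\sum_\pi\tr\{\pi(x)\Theta_\pi\}$ with $\Theta_\pi\ge0$ and $\tr(\Theta_\pi)=\|\psi_\pi\|^2$. The same holds for $\zeta$. By Schur orthogonality, the integral is at most
\[
\sum_\pi\frac{\|\zeta_\pi\|^2\|\psi_\pi\|^2}{\dim\pi}\le K\sum_\pi\frac{\|\psi_\pi\|^2}{\dim\pi}.
\]

We use the following consequences of the Weyl dimension formula and the formula for Casimir eigenvalues (Fulton and Harris, 1991). For $t\ge7$, the standard representation of one factor of $SO(t)^m$ has dimension $t$ and Casimir eigenvalue $t-1$. Every other nontrivial irreducible representation has dimension at least $t(t-1)/2$ and Casimir eigenvalue at least $2(t-2)$. Let $P_i'$ be the projection onto the components of the $m$ standard types for $\mathbb K_i$. Taking $t=r-1$ gives
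\begin{equation}\label{schur}
E_O\|P_i(\zeta\psi_O)\|^2\le K\Big\{\|P_i\psi\|^2+\frac{\|P_i'\psi\|^2}{r-1}+\frac{2\|\psi\|^2}{(r-1)(r-2)}\Big\}.
\end{equation}

\medskip\noindent\emph{Step 3: the standard components.}
Each $P_i'$ preserves the eigenspaces of $\cC$, annihilates constants, and commutes with $\cC_{\{i\}}$. The eigenspace with eigenvalue $r-1$ consists of linear functions of the entries of $W$, and so lies in $\cA_0$. On it we use $\sum_iP_i'\le r$. Every other nonzero eigenvalue satisfies $\nu\ge2(r-2)$. On the corresponding eigenspace, $\cC_{\{i\}}$ equals $\nu-(r-2)\ge\nu/2$ on the range of $P_i'$, so that $\nu P_i'\le2\cC_{\{i\}}$. Since $\sum_i\cC_{\{i\}}=2\cC$, we get $\sum_iP_i'\le4$ there. Therefore
\[
\sum_i\|P_i'\psi\|^2\le r\|\Pi_0\psi\|^2+4\|\psi\|^2 .
\]
Summing \eqref{schur} over $i$ and using \eqref{dual} proves \eqref{mixing}.

\medskip
Finally, $E_\omega\psi^2\le8M^2\sigma_\omega^2$ by Lemma~\ref{variance}, and $\sigma_\omega\le r^{1/2}\delta_\omega$ by the definition of $\delta_\omega$. The proof of Theorem~\ref{linear} gives $\|\Pi_{\cA}\psi\|\le\|\Pi_{\cA}\phi\|\le CM(\delta+\eta)$. Integrate \eqref{mixing} over $\omega$ and substitute into \eqref{change}.\qed

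\section{Proof of Theorem \ref{sample}}

Fix $\varphi\in\cH_Y$. Put $F^\circ=F(X)-EF(X)$ and $b=E\{\varphi(Y_0)G\}$, so that $|b|\le\|\varphi(Y_0)\|$. The element $\beta^*=(\Sigma_{FF}+\epsilon_nI)^{-1}\Sigma_{FY}\varphi$ minimizes $\|\cR\varphi-\langle\beta,F^\circ\rangle_\otimes\|^2+\epsilon_n\|\beta\|_\otimes^2$. Comparing it with $\beta=\sum_jb_j\beta_j$ gives
\[
\|\langle\beta^*,F^\circ\rangle_\otimes-\cR_0\varphi\|\le2\|(\cR-\cR_0)\varphi\|+\epsilon_n^{1/2}K_\beta\|\varphi(Y_0)\| .
\]
Comparing it with $\beta=0$ shows that the residual $e=\varphi(Y)-E\varphi(Y)-\langle\beta^*,F^\circ\rangle_\otimes$ satisfies $\|e\|\le\|\varphi(Y)\|$. Let $E_n$ denote the sample mean. Since $E(F^\circ e)=\epsilon_n\beta^*$,
\[
(\hat\Sigma_{FF}+\epsilon_nI)(\hat R_{FY}\varphi-\beta^*)=(E_n-E)(F^\circ e)-(E_nF^\circ)(E_ne).
\]
Each term on the right has root mean square norm at most $K_F\|e\|n^{-1/2}$. Therefore
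\[
\big(E\|\hat\cR\varphi-\langle\beta^*,F^\circ\rangle_\otimes\|^2\big)^{1/2}\le2K_F^2\epsilon_n^{-1}n^{-1/2}\|\varphi(Y)\| .
\]
Combine the two bounds over an orthonormal basis $(\varphi_j)$ of $\cH_Y$, using Minkowski's inequality and $\sum_j\varphi_j(y)^2\le K_Y^2$.\qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp--Lieb inequalities for Markov semigroups. \emph{Int. Math. Res. Not.} Results are numbered as in arXiv:0907.2858.
\item Brillinger, D. R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}. Wadsworth.
\item Chatterjee, S. and Meckes, E. (2008). Multivariate normal approximation using exchangeable pairs. \emph{ALEA} 4, 257--283.
\item Choi, C. F., Tang, Y. and Li, B. (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.
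\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 793--815.
\item Fulton, W. and Harris, J. (1991). \emph{Representation Theory: A First Course}. Springer.
\item Gleason, A. M. (1957). Measures on the closed subspaces of a Hilbert space. \emph{J. Math. Mech.} 6, 885--893.
\item Gowers, W. T. (2008). Quasirandom groups. \emph{Combin. Probab. Comput.} 17, 363--387.
\item Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Ann. Statist.} 21, 867--889.
\item Kac, M. (1956). Foundations of kinetic theory. \emph{Proc. Third Berkeley Symp.} 3, 171--197.
\item Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: formulation and estimation. \emph{Ann. Statist.} 41, 221--249.
\item Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. \emph{Ann. Statist.} 41, 464--483.
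\item Li, B., Kim, M. K. and Altman, N. (2010). On dimension folding of matrix- or array-valued statistical objects. \emph{Ann. Statist.} 38, 1094--1121.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} 17, 1009--1052.
\item Lin, D., Li, B. and Xue, L. (2025). Structure-preserving nonlinear sufficient dimension reduction for tensors. arXiv preprint.
\item Meckes, E. (2008). Linear functions on the classical matrix groups. \emph{Trans. Amer. Math. Soc.} 360, 5355--5366.
\item Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. \emph{Quart. J. Math.} 11, 50--59.
\item Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.
\item Steinberger, L. and Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. \emph{Bernoulli} 24, 565--591.
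\item Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th edn. American Mathematical Society.
\item Virta, J. and Artemiou, A. (2024). Structure-preserving non-linear PCA for matrices. \emph{IEEE Trans. Signal Process.} 72.
\item Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12, 99--111.
\item Wu, H.-M. (2008). Kernel sliced inverse regression with applications to classification. \emph{J. Comput. Graph. Statist.} 17, 590--610.
\item Yeh, Y.-R., Huang, S.-Y. and Lee, Y.-J. (2009). Nonlinear dimension reduction with kernel sliced inverse regression. \emph{IEEE Trans. Knowl. Data Eng.} 21, 1590--1603.
\item Zhong, W., Xing, X. and Suslick, K. (2015). Tensor sufficient dimension reduction. \emph{WIREs Comput. Stat.} 7, 178--184.
\end{list}

\end{document}
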